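# Extreme Value Analysis Without the Largest Values in Growing Networks: When Is the Limit Gaussian?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hill estimator without extremes (HEWE) is the Hill estimator of a sample whose largest values have been deleted. Zou, Davis and Samorodnitsky proved that for iid heavy-tailed data the normalized HEWE converges to a Gaussian field driven by a Brownian motion. We extend their theorem to samples in which iid initial values grow by preferential attachment; iid data are the case of no growth. There are three regimes. If the initial values determine the tail, the Brownian limit persists, even for inputs of infinite variance, and the bias changes by an explicit factor. If growth determines the tail and the inputs have finite variance, the limit is Gaussian with an explicit covariance. If growth determines the tail and the inputs are attracted to a $p$-stable law with $1<p<2$, the limit is a stable field and the rate is slower. In that regime the usual confidence intervals have asymptotic coverage zero.

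## 1 Introduction

A distribution $F$ has tail index $\alpha>0$ if $\bar F=1-F$ is regularly varying with index $-\alpha$. Given order statistics $X_{(1)}\ge\dots\ge X_{(n)}$, the reciprocal $\gamma=1/\alpha$ is usually estimated by the Hill estimator
$$\frac1k\sum_{i=1}^k\log X_{(i)}-\log X_{(k+1)} .$$

Zou, Davis and Samorodnitsky [17] studied this statistic when the top $\delta k$ observations are missing and the next $\theta k$ are used. Their Theorem 2.1 gives a Gaussian limit, uniformly on compact sets of $(\theta,\delta)$, for iid data under a second-order condition. The data that motivated them were the degrees of a social network. Degrees are dependent, since nodes compete for edges. They are also not identically distributed, since old nodes have had longer to grow.

We prove the functional limit theorem for a model that contains both iid samples and preferential attachment networks with random inputs. Two mechanisms can produce a heavy tail in this model: large initial values, with index $\alpha$, and reinforcement, with an index $\kappa$. When $\alpha<\kappa$, the conclusion of [17] survives the dependence and needs no variance assumption. When reinforcement dominates, the fluctuations of the inputs enter the limit and can make it non-Gaussian. A change in one attachment parameter can thus turn a $\sqrt k$-rate Gaussian limit into a stable limit with rate $k^{1-1/p}$.

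Later work on missing extremes, by Xu, Davis and Samorodnitsky [16] and Beirlant et al. [4], develops inference for iid samples. For independent but heterogeneous data, Einmahl, de Haan and Zhou [8] obtain Brownian limits when the tails are proportional. Einmahl and He [9] show that stronger heterogeneity lowers the variance of the Hill estimator. Our first regime resembles [8], except that the proportionality factors are random and are generated by the observations themselves.

For networks, Wang and Resnick [15] proved consistency of the Hill estimator under linear preferential attachment. Cirkovic, Wang and Cline [5] proved asymptotic normality in inhomogeneous random graphs, where the top degrees follow iid weights. Wang [14] uses normal approximations for functionals of the large degrees in linear preferential attachment graphs, and we claim no novelty for Gaussian behavior in that standard model. The competition between $\alpha$ and $\kappa$ is known at the level of the degree distribution [6, 12]. To our knowledge, the first regime with reinforcement present, the stable regime, and the transition between them are new.

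Several tools in the proof are borrowed. The continuous-time embedding is from [2, 3], and centering nodes in order of birth is Nerman's martingale idea [13]. Treating a tail estimator as a functional of a tail process follows Drees [7]. Removing independent holding times by dividing characteristic functions is a classical de-Poissonization device.

Section 2 describes the model and states the theorem. Section 3 draws the consequences for estimation, and Section 4 applies the theorem to specific networks. The proof is in the Appendix.

## 2 Functional Convergence of HEWE

Let $(M_i,\xi_i)$, $i\ge1$, be iid copies of $(M,\xi)$, where $M\in\{0,1,2,\dots\}$ and $\xi>0$ may be dependent. We call these pairs the *inputs*. Node $i$ joins with weight $\xi_i$. Before node $i+1$ joins, $M_i$ units are handed out one at a time. Each unit goes to one of the nodes $1,\dots,i$, chosen with probability proportional to its current weight, and raises that weight by one. The *reinforced sample* $X_{1,n},\dots,X_{n,n}$ is the list of weights when node $n$ joins.

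Put $m=EM$. If $m=0$, the sample is iid, and we set $\beta=0$ and $\kappa=\infty$. If $m>0$, we assume throughout that $E(M+\xi)^q<\infty$ for some $q>1$, and we set
$$\nu=E(M+\xi),\qquad \beta=m/\nu,\qquad \kappa=1/\beta>1 .$$

Let $k=k_n\to\infty$ with $k/n\to0$. For $\theta\ge1/k$ and $\delta\ge0$, the HEWE of the reinforced sample is
$$H_{k,n}(\theta;\delta)=\frac1{\lfloor\theta k\rfloor}\sum_{i=1}^{\lfloor\theta k\rfloor}\log X_{(\lfloor\delta k\rfloor+i)}-\log X_{(\lfloor\delta k\rfloor+\lfloor\theta k\rfloor+1)} .$$

With $U(t)=F^{\leftarrow}(1-1/t)$, the assumptions of [17] are
$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\alpha^{-1}\log x}{A(t)}=\frac{x^\rho-1}{\rho}\quad(x>0),\qquad \sqrt k\,A(n/k)\to\lambda\in\mathbb R. \tag{1}$$
Here $\rho\le0$, the function $A$ has constant sign and tends to zero, and expressions at $\rho=0$ are read as limits. We also admit an exact Pareto tail, with $A\equiv0$ and $\lambda=0$. The mean and bias functions of [17] are $g_0=1$ and
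$$g_\delta(\theta)=1-\frac\delta\theta\log\Big(1+\frac\theta\delta\Big),\qquad b_{\delta,\rho}(\theta)=\frac1\theta\int_\delta^{\delta+\theta}\frac{x^{-\rho}-(\delta+\theta)^{-\rho}}{\rho}\,dx .$$

For a continuous process $W$ with $W(0)=0$, put $G^W_0(\theta)=W(\theta)/\theta$ and, for $\delta>0$,
$$G^W_\delta(\theta)=\frac{W(\delta+\theta)}{\delta+\theta}-\frac\delta\theta\int_\delta^{\delta+\theta}\frac{W(x)}{x^2}\,dx .$$
This is $\theta^{-1}\int_\delta^{\delta+\theta}(1-\delta/x)\,dW(x)$, integrated by parts.

Suppose now that $m>0$ and $E\xi^\kappa<\infty$. Given $(M,\xi)$, let $\Lambda$ have the Gamma$(\xi,1)$ law, and define
$$V=\frac{\Lambda^\kappa}{E\Lambda^\kappa},\quad \phi(t)=P(V>t),\quad \ell(t)=E\log^+\frac Vt,\quad \zeta=\frac Mm-1,\quad \chi=\frac{M+\xi}\nu-1 .$$
Let $\psi(z)=(\log z-1)\mathbf 1\{z>1\}$ and $e(y)=y^{-1}+E[\xi^\kappa;\xi>y]$. For a normalizing sequence $c_k$, the condition that makes the bias negligible in this case is
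$$\frac k{c_k}\,e\big(\varepsilon(n/k)^\beta\big)\to0\quad\text{for every }\varepsilon>0 . \tag{2}$$

**Theorem 2.1.** *In each of the three cases below,*
$$\frac k{c_k}\big(H_{k,n}(\theta;\delta)-\gamma g_\delta(\theta)\big)\ \Rightarrow\ \gamma\,G^W_\delta(\theta)+\lambda^*b_{\delta,\rho}(\theta) \tag{3}$$
*in the topology of uniform convergence on compact subsets of $(0,\infty)\times[0,\infty)$.*

**(a)** *Let $F$ and $k$ satisfy (1), with $\alpha<\kappa$. If $m=0$, let $\xi$ have law $F$. If $m>0$, assume that for some $c_0\ge0$ and some $0<\kappa_0<\min(1,\kappa-\alpha)$,*
$$\bar F(y+c_0)\le P(\xi>y)\le\bar F(y-c_0)\ \text{ for all }y,\qquad \sqrt k=O\big(U(n/k)^{\kappa_0}\big). \tag{4}$$
*Then (3) holds with $\gamma=1/\alpha$, $c_k=\sqrt k$, a standard Brownian motion $W$, and*
$$\lambda^*=\lambda\,\frac{(1-\alpha\beta)^{1-\rho}}{1-\alpha\beta(1-\rho)} .$$
*If the denominator is not positive, then necessarily $\lambda=0$, and we set $\lambda^*=0$.*

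**(b)** *Let $m>0$, $E\xi^\kappa<\infty$ and $E(M+\xi)^2<\infty$, and let (2) hold with $c_k=\sqrt k$. Then (3) holds with $\gamma=1/\kappa$ and no bias term. The process $W$ is centered Gaussian, with*
$$EW(x)W(y)=\int_0^\infty\Big\{\operatorname{Cov}\big(\omega(t/x),\omega(t/y)\big)-\frac1m\phi(t/x)\phi(t/y)\Big\}dt, \tag{5}$$
*where $\omega(t)=\psi(V/t)+\zeta\phi(t)-\chi\ell(t)$.*

**(c)** *Let $m>0$ and $E\xi^\kappa<\infty$. Suppose that*
$$c_k^{-1}\sum_{i\le k}(\zeta_i,\chi_i)\Rightarrow(L_1(1),L_2(1)),$$
*where $(L_1,L_2)$ is a nonzero, centered $p$-stable Lévy process with $1<p\le2$, the sequence $c_k$ is regularly varying with index $1/p$, and $c_k/\sqrt k\to\infty$. Let (2) hold. Then (3) holds with $\gamma=1/\kappa$, no bias term, and*
$$W(x)=\int_0^\infty\Big(L_1(xv)-\int_0^{xv}\frac{L_2(t)}t\,dt\Big)P(V\in dv). \tag{6}$$
*This process is $p$-stable, and $W(1)$ is nondegenerate.*

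**Remark.** For $m=0$, part (a) has exactly the hypotheses of [17, Theorem 2.1] and gives $\lambda^*=\lambda$. Positivity of $\xi$ is no restriction there, since $X_i$ may be replaced by $X_i\vee1$. Skorokhod's representation turns (3) into the almost sure form given in [17]. The theorem therefore contains that result. The gain lies entirely in the case $m>0$.

**Remark.** When $m>0$, the weights may be altered by uniformly bounded amounts without affecting (3). Indeed, the proof shows that the order statistics in use are at least a constant multiple of a level $u$, with high probability, and (2) or (4) gives $1/u=o(c_k/k)$. The theorem thus applies to degrees when the weights are degrees plus a constant.

**Remark.** Three situations are not covered when $m>0$: inputs of infinite mean, the boundary $\alpha=\kappa$ with $E\xi^\kappa=\infty$, and the case $E\xi^\kappa<\infty$ with inputs outside every domain of attraction. We do not claim that (2) and (4) are optimal.

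## 3 Parameter Estimation

Suppose that $\lfloor\delta k\rfloor$ observations are missing, with $\delta>0$ unknown. Fix $0<\theta_1<\theta_2$ and put $\Phi(\gamma,\delta)=\gamma\big(g_\delta(\theta_1),g_\delta(\theta_2)\big)$.

Write $g_\delta(\theta)=g(\theta/\delta)$. A direct computation gives
$$1+\frac{zg'(z)}{g(z)}=\Big(\int_0^1\frac{(1+z)s}{1+zs}\,ds\Big)^{-1},$$
which is strictly decreasing in $z$. Hence $g_\delta(\theta_1)/g_\delta(\theta_2)$ has a nonvanishing derivative in $\delta$, and $\Phi$ is injective with a nonsingular Jacobian $\Phi'$.

With probability tending to one we can therefore define
$$(\hat\gamma,\hat\delta)=\Phi^{-1}\big(H_{k,n}(\theta_1;\delta),H_{k,n}(\theta_2;\delta)\big),$$
which depends only on the observed data. By the delta method,
$$\frac k{c_k}\big(\hat\gamma-\gamma,\ \hat\delta-\delta\big)^\top\Rightarrow\Phi'(\gamma,\delta)^{-1}\big(\gamma G^W_\delta(\theta_j)+\lambda^*b_{\delta,\rho}(\theta_j)\big)_{j=1,2}.$$
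The tail index and the number of missing extremes can thus be estimated consistently in all three regimes.

Error assessment does depend on the regime. Take $\delta=0$ and consider the usual interval $H_{k,n}(1;0)(1\pm z/\sqrt k)$ for $\gamma$.

- In case (a) with $\lambda=0$, its limiting coverage is the nominal one.
- In case (b), its limiting coverage is $P(|W(1)|\le z)$.
- In case (c), its coverage tends to zero, because $c_k/\sqrt k\to\infty$ and $W(1)$ has a continuous law.

## 4 Applications

### 4.1 Random initial degrees

Let $M$ be the integer part of a Pareto variable on $[1,\infty)$ with index $p>1$, and let $\xi=M+a$ with $a>-1$. Each node arrives with $M$ half-edges and attaches them with probabilities proportional to degree plus $a$. This is a version, with loops and sequential updating, of the model of Deijfen et al. [6]. Here $\kappa=2+a/m$. For $k$ growing as a small enough power of $n$, the limits are as follows.

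| Parameters | $\gamma$ | Rate | Process $W$ |
|---|---|---|---|
| $p<\kappa$ | $1/p$ | $\sqrt k$ | Brownian motion |
| $p>\max(2,\kappa)$ | $1/\kappa$ | $\sqrt k$ | Gaussian, given by (5) |
| $\kappa<p<2$ | $1/\kappa$ | $k^{1-1/p}$ | $p$-stable, given by (6) |

For $p=1.8$ we have $m\approx1.88$. The choice $a=0$ then falls in the first row and $a=-1/2$ in the third, with the same initial degrees.

### 4.2 Citation networks

Let $\xi\equiv a>0$, so that weight is in-degree plus $a$, and let $M$ be the length of a reference list. Then $\kappa=1+a/m$, whatever the tail of $M$. If $M$ has a regularly varying tail with index $p\in(1,2)$, case (c) applies. The tail of the out-degrees leaves the in-degree index unchanged, but it sets the rate and the limit law of the estimator of that index.

If $M\equiv m$, then (5) and (7) below give
$$EW(x)W(y)=x\wedge y-(1+1/m)E[xV\wedge yV'],$$
where $V'$ is an independent copy of $V$.

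## Appendix: Proof of Theorem 2.1

Constants $C$ may change from line to line. Write $N(y)=\#\{i\le n:X_{i,n}>y\}$ and
$$\mathcal Tf(x)=\int_0^x\frac{f(s)}s\,ds-f(x).$$
The operator $\mathcal T$ commutes with dilations. It sends the functions
$$\mathbf 1\{x>t\},\qquad (x/t)\mathbf 1\{x\le t\},\qquad \min(1,x/t)$$
to $\psi(x/t)$, $\mathbf 1\{x>t\}$ and $\log^+(x/t)$, respectively. Direct integration gives
$$\int_0^\infty\psi(x/t)\psi(y/t)\,dt=x\wedge y . \tag{7}$$
Since $x\wedge y=\int_0^\infty\mathbf 1\{x>t\}\mathbf 1\{y>t\}\,dt$, it follows that $\mathcal T$ maps a standard Brownian motion to a standard Brownian motion.

### A.1 Reduction to exceedance counts

**Lemma A.1.** *Let $\sqrt k\le c_k=o(k)$, let $\hat u>0$ be random, and put*
$$B_n(x)=c_k^{-1}\big(N(\hat ux^{-\gamma})-kx\big).$$
*Suppose that $B_n\Rightarrow B$ locally uniformly on $(0,\infty)$, with $B$ continuous, and that*
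$$\lim_{\varepsilon\downarrow0}\limsup_nP\Big(\int_0^\varepsilon|B_n(x)|\frac{dx}x>\varepsilon'\Big)=0\quad\text{for all }\varepsilon'>0 . \tag{8}$$
*Then $(k/c_k)(H_{k,n}-\gamma g)$ converges in distribution, locally uniformly, to*
$$\gamma\Big[\frac1\theta\int_\delta^{\delta+\theta}\frac{B(x)}x\,dx-\frac{B(\delta+\theta)}{\delta+\theta}\Big]=\gamma\,G^{\mathcal TB}_\delta(\theta). \tag{9}$$

*Proof.* Put $\epsilon_n=c_k/k$, and first let $\theta k$ and $\delta k$ be integers. With $Q=(X_{(\delta k+\theta k+1)}/\hat u)^{-1/\gamma}$, we have exactly
$$\theta H_{k,n}(\theta;\delta)=\gamma\int_0^Q\big(x-\delta+\epsilon_nB_n(x)\big)^+\frac{dx}x .$$
Inverting the monotone function $x+\epsilon_nB_n(x)$ and using the asymptotic equicontinuity of $B_n$ gives, uniformly on compact sets,
$$Q=\delta+\theta-\epsilon_nB_n(\delta+\theta)+o_P(\epsilon_n).$$

The positive part in the integrand differs from $(x-\delta)^++\epsilon_nB_n(x)\mathbf 1\{x>\delta\}$ by at most
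$$\epsilon_n|B_n(x)|\,\mathbf 1\{|x-\delta|\le\epsilon_n|B_n(x)|\}.$$
The integral of this bound against $dx/x$ is $o_P(\epsilon_n)$, uniformly in $\delta$. To see this, use (8) on $(0,\varepsilon]$ and the local boundedness of $B_n$ on the rest of the range. Moreover,
$$\int_0^Q(x-\delta)^+\frac{dx}x=\theta g_\delta(\theta)+\frac{\theta(Q-\delta-\theta)}{\delta+\theta}+O_P(\epsilon_n^2).$$

Thus $\epsilon_n^{-1}(H_{k,n}-\gamma g)$ equals the left side of (9), with $B_n$ in place of $B$, up to a uniform $o_P(1)$. Rounding $\theta$ and $\delta$ changes $g$ by $O(k^{-1}\log k)=o(\epsilon_n)$. The convergence now follows from (8) and the continuous mapping theorem. The equality in (9) holds because $x^{-1}\int_0^xB(s)\,ds/s$ has derivative $-\mathcal TB(x)/x^2$. ∎

### A.2 The embedding and the arrival times

Given the inputs, let $Y_1,Y_2,\dots$ be independent processes such that $Y_i(0)=\xi_i$ and $Y_i$ jumps by one at rate $\beta Y_i$. The triples $(M_i,\xi_i,Y_i)$ are iid. Let $(\mathcal F_i)$ be their filtration.

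Node $i$ starts running $Y_i$ at time $T_i$. Here $T_1=0$, and $T_{i+1}$ is the time of the $M_i$-th jump after $T_i$ among nodes $1,\dots,i$, with $T_{i+1}=T_i$ if $M_i=0$. If $m=0$, the $Y_i$ are constant, and we put $T_i=\log i$ instead.

By the lack of memory of the exponential law, $X_{i,n}=Y_i(T_n-T_i)$ is a version of the reinforced sample. Note that $T_i$ is $\mathcal F_{i-1}$-measurable.

Let $\tau_i(y)=\inf\{s\ge0:Y_i(s)>y\}$, and define
$$R_i(y)=ne^{-\tau_i(y)},\quad r_i=ne^{T_i-T_n},\quad \pi(r,y)=P(R_1(y)\ge r),\quad \Psi(y)=Ee^{-\tau_1(y)} .$$
Then $ER_i(y)=n\Psi(y)$ and $N(y)=\sum_{i\le n}\mathbf 1\{R_i(y)\ge r_i\}$. We compare $N$ with
$$\hat N(y)=\sum_{i\le n}\pi(r_i,y),\qquad N^0(y)=\sum_{i\le n}\mathbf 1\{R_i(y)\ge i\}.$$

For the rest of this subsection let $m>0$. Let $\mathcal G$ be the $\sigma$-field generated by the inputs and the sequence of recipients. The holding times of a Markov chain are independent exponentials given its jump chain. Therefore
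$$T_{j+1}-T_j=\sum_{l=0}^{M_j-1}\frac{E_{j,l}}{\beta(S_j+l)},\qquad S_j=\sum_{i\le j}\xi_i+\sum_{i<j}M_i,$$
where the $E_{j,l}$ are iid standard exponentials independent of $\mathcal G$. Put
$$\bar E_j=\frac1m\sum_{l<M_j}E_{j,l},\qquad I(s)=\sum_{j<s}(\bar E_j-1),\qquad J(s)=\sum_{j<s}\chi_j,$$
$$\eta(s)=-\frac{I(s)}s+\int_s^\infty\frac{I(v)-J(v)}{v^2}\,dv=\sum_{j\ge s}\frac{\bar E_j-1}j-\sum_{j\ge1}\frac{\chi_j}{j\vee s}. \tag{10}$$

Fix $p\in(1,2]$ such that $M+\xi$ has all moments of order below $p$. Take $p=2$ in case (b) and the stable index in case (c). Set $\sigma=\frac32(1-1/p)$.

**Lemma A.2.** *Almost surely, $T_i-\log i$ has a finite limit $T_*$, and*
$$T_*-T_i+\log i=\eta(i)+O(i^{-\sigma}),\qquad \eta(i)=O(i^{-\sigma/2}).$$
*Consequently $r_i/i$ is bounded away from $0$ and $\infty$, and uniformly in $i\le n$,*
$$i-r_i=i\eta(i)-i\eta(n)+O(i^{1-\sigma}). \tag{11}$$

*Proof.* Choose $q\in(1,p)$ with $2-2/q>\sigma$, and let $\bar\xi_j=1+M_j+\xi_j$. The variables $\bar E_j$ and $\bar\xi_j$ have finite $q$-th moments. The Marcinkiewicz–Zygmund law gives
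$$|I(j)|+|J(j)|=O(j^{1/q}),\qquad \sum_{i\le j}\bar E_i\bar\xi_i=O(j^{2/q})\quad\text{a.s.}$$
In particular $\eta(i)=O(i^{1/q-1})=O(i^{-\sigma/2})$.

For $l<M_j$ we have $(S_j+l)/\nu=j+J(j)+O(\bar\xi_j)\sim j$. Since $\beta\nu=m$,
$$T_{j+1}-T_j=\frac{\bar E_j}j-\frac{J(j)}{j^2}-\frac{(\bar E_j-1)J(j)}{j^2}+O\Big(\frac{\bar E_j\bar\xi_j}{j^2}+\frac{\bar E_jJ(j)^2}{j^3}\Big).$$

By summation by parts, the last term summed over $j\ge i$ is $O(i^{2/q-2})$. The martingale $\sum_jj^{\sigma-2}(\bar E_j-1)J(j)$ converges by the von Bahr–Esseen inequality, because the $q$-th moments of its terms are $O(j^{1-q(2-\sigma)})$ and hence summable. So the third term summed over $j\ge i$ is $O(i^{-\sigma})$.

Finally, $\sum_{j\ge i}J(j)/j^2=\int_i^\infty J(v)v^{-2}dv+O(1/i)$ and $\log(1+1/j)=1/j+O(j^{-2})$. Summing over $j\ge i$ proves the first assertion. The rest follows from
$$r_i=i\exp\{(T_i-\log i)-(T_n-\log n)\}. \qquad ∎$$

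### A.3 The martingale part

**Lemma A.3.** *Let $\sqrt k\le c_k=o(k)$, and let $u=u_n$ be deterministic with $\liminf u\,(k/n)^\beta>0$. Suppose that for some $\alpha>0$ and all $0<z_0<z_1$,*
$$n\Psi(uz)\le Ckz^{-\alpha/2}\ \ (z\ge z_0),\qquad n|\Psi(uz)-\Psi(uz')|\le Ck|z-z'|+o(c_k)\ \ (z,z'\in[z_0,z_1]), \tag{12}$$
*uniformly and for large $n$. Put $\mathcal M_n(z)=c_k^{-1}(N(uz)-\hat N(uz))$. Then:*

1. *$\mathcal M_n$ is asymptotically equicontinuous in probability on compact subsets of $(0,\infty)$.*
2. *For each $z$, $\mathcal M_n(z)=c_k^{-1}(N^0(uz)-EN^0(uz))+o_P(1)$.*
3. *For each $\varepsilon'>0$, $\lim_{L\to\infty}\limsup_nP\big(\int_L^\infty|\mathcal M_n(z)|\,dz/z>\varepsilon'\big)=0$.*

*Proof.* Each $r_i$ involves the future through $T_n$. We treat $T_n$ as a parameter and prove bounds that are uniform in it.

*Localization.* Fix $\varepsilon\in(0,1/2)$ and an integer $l$, and put $s_i=le^{T_i-T_l}$. For $i>l$, let $\Omega_i\in\mathcal F_{i-1}$ be the event that for all $l\le j\le j'\le i$,
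$$|\log(s_{j'}/j')|\le\varepsilon,\qquad j'-j\le K\big(s_{j'}-s_j+j'^{1/4}\big).$$
Here $K=8/\bar e$ and $\bar e=E\min(1,\bar E_1)$. If $m=0$, take $l=0$, $s_i=i$, and let $\Omega_i$ be the sure event.

We claim that $P(\bigcap_i\Omega_i)\to1$ as $l\to\infty$. For the first inequality this follows from Lemma A.2. For the second, note that eventually $S_i+M_i\le2\nu i$, and then
$$s_{i+1}-s_i\ge s_i(T_{i+1}-T_i)\ge\bar E_i/4 .$$
By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $j'$ and all $j\le j'-j'^{1/4}$,
$$\sum_{j\le i<j'}\min(1,\bar E_i)\ge\bar e\,(j'-j)/2 .$$
This proves the claim. The constants below do not depend on $\varepsilon$ or $l$.

For $|t|\le1$ define
$$Z(t,y)=\sum_{l<i\le n}\mathbf 1_{\Omega_i}\mathbf 1\{e^tR_i(y)\ge s_i\},\qquad \hat Z(t,y)=\sum_{l<i\le n}\mathbf 1_{\Omega_i}\pi(e^{-t}s_i,y).$$
For fixed $(t,y)$, $Z-\hat Z$ is a sum of martingale differences. On $\bigcap_i\Omega_i$, the terms $i>l$ of $N(y)-\hat N(y)$ add up to $(Z-\hat Z)(t_n,y)$, where $t_n=\log(s_n/n)\in[-\varepsilon,\varepsilon]$.

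*Increments.* Let $\mathcal N(r)$ be the number of $i\in(l,n]$ for which $\Omega_i$ holds and $s_i\le r$. By construction,
$$\mathcal N(r)\le2r,\qquad \mathcal N(r')-\mathcal N(r)\le C(r'-r+r'^{1/4})\quad(r\le r').$$
Also $\hat Z(t,y)=\int\mathcal N(e^tr)P(R_1(y)\in dr)$. For $t\le t'$ and $y\ge y'$, Jensen's inequality gives the deterministic bound
$$0\le\hat Z(t',y')-\hat Z(t,y)\le C\big[(t'-t)n\Psi(y')+n\Psi(y')-n\Psi(y)+(n\Psi(y'))^{1/4}\big]=:v. \tag{13}$$
The corresponding increment of $Z$ is a sum of indicators. Rosenthal's inequality for martingales [11, Theorem 2.12] therefore bounds the sixth moment of the increment of $Z-\hat Z$ by $C(v^3+v)$.

*Proof of 1.* Cover $[-1,1]\times[z_0,z_1]$ by a dyadic grid of mesh $h_n$. Choose $h_n$ so that $kh_n=o(c_k)$, while $kh_n$ exceeds both $k^{1/4}$ and the $o(c_k)$ term in (12).

For grid points at distance $d$, the increment of $k^{-1/2}(Z-\hat Z)(t,uz)$ has sixth moment at most $Cd^3$. (Two points that are not ordered are compared through a third.) By Kolmogorov's chaining bound in dimension two, the Hölder seminorm of order $1/12$ on the grid is bounded in $L^6$, uniformly in $n$.

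Both $Z$ and $\hat Z$ are monotone in each argument. By (13), passing from the grid to all points costs only $O(kh_n)=o(c_k)$. The first $l$ nodes change $N-\hat N$ by at most $l$. This proves 1.

*Proof of 2.* By the same bound, replacing $t_n$ by $0$ costs $\varepsilon^{1/12}O_P(\sqrt k)+o(c_k)$. Replacing $s_i$ by $i$ then changes $(Z-\hat Z)(0,y)$ by a martingale whose variance is at most
$$\sum_i\big[\pi(ie^{-\varepsilon},y)-\pi(ie^\varepsilon,y)\big]\le3\varepsilon n\Psi(y)+1 .$$
Let $n\to\infty$, then $l\to\infty$, and then $\varepsilon\to0$.

*Proof of 3.* Fix $y$ and put $w=n\Psi(y)$. If $w\ge1$, chaining in $t$ alone, with mesh of order $w^{-3/4}$, gives
$$E\sup_{|t|\le1}|(Z-\hat Z)(t,y)|\le C\sqrt w .$$
If $w<1$, the left side is at most $2E\hat Z(1,y)\le Cw$, so the bound still holds. By (12), its integral against $dy/y$ over $y>Lu$ is at most $C\sqrt k\,L^{-\alpha/4}$.

It remains to treat the nodes $i\le l$ when $m>0$. We have $EY_1(s)=e^{\beta s}E\xi$, and $e^{-\beta s}Y_i(s)$ is a nonnegative martingale. Hence $X_{i,n}=O_P(n^\beta)$. By Jensen's inequality, node $i$ contributes to $\int_u^\infty|N-\hat N|\,dy/y$ at most
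$$\log^+(X_{i,n}/u)+\log\big(1+e^{\beta T_n}E\xi/u\big)=O_P(\log k)=o_P(c_k). \qquad ∎$$

### A.4 Proof of part (a)

Put $u=U(n/k)$, $h(z)=(z^{\alpha\rho}-1)/(\alpha\rho)$ and $A_1(v)=\alpha^2A(1/\bar F(v))$. We use the following form of the second-order condition [10, Theorems 2.3.9 and B.2.18]. The function $|A_1|$ is regularly varying with index $\alpha\rho$, and for each $z_0>0$, uniformly in $z\ge z_0$ as $v\to\infty$,
$$\frac{\bar F(vz)}{\bar F(v)}=z^{-\alpha}\big(1+A_1(v)h(z)\big)+o(A_1(v))\,z^{-\alpha/2}. \tag{14}$$
For a Pareto tail this holds with $A_1\equiv0$. In all cases $n\bar F(u)\sim k$ and $\sqrt kA_1(u)\to\alpha^2\lambda$.

**Step 1: a single node.** We show that, uniformly in $s\ge0$ as $w=ye^{-\beta s}\to\infty$,
$$P(Y_1(s)>y)=\bar F(w)\big(1+O(1/w)+o(A_1(w))\big). \tag{15}$$
For $m=0$ there is no error term, so let $m>0$.

Started from an integer $j$, the value of the process at time $s$ is a sum of $j$ geometric variables with success probability $e^{-\beta s}$. It therefore exceeds $y$ with probability $P(\Xi<j)$, where $\Xi$ is binomial with parameters $\lfloor y\rfloor$ and $e^{-\beta s}$. The process is stochastically increasing in its starting value. Comparing $\xi$ with $\lfloor\xi\rfloor$ and $\lceil\xi\rceil$ and using (4) gives
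$$E\bar F(\Xi+c_0+1)\le P(Y_1(s)>y)\le E\bar F(\Xi-c_0).$$

For a constant $c$, let $z=(\Xi+c)/w$. Then $Ez=1+O(1/w)$ and $\operatorname{Var}z\le1/w$. By Chernoff's bound, $P(|z-1|>w^{-1/3})$ decays faster than any power of $w$. On the complementary event, (14) gives $\bar F(wz)/\bar F(w)=z^{-\alpha}+o(A_1(w))$. A second-order Taylor expansion of $z^{-\alpha}$ at $1$ now yields (15).

In particular, $P(Y_1(s)>y)\le C\bar F(ye^{-\beta s})$ for all $s\ge0$ and $y>0$.

**Step 2: the compensator.** Redefine $A_1$ to be zero on $(0,v_0)$, for a large $v_0$. If $m>0$, fix $\kappa_1$ with $\kappa_0<\kappa_1<\min(1,\kappa-\alpha)$. For $t\in(0,1]$, $v=ut^\beta$ and $z\ge z_0$, we have
$$\big|\pi(nt,uz)-z^{-\alpha}\bar F(v)(1+A_1(v)h(z))\big|\le z^{-\alpha/2}\big[\epsilon(v)\bar F(v)|A_1(v)|+Cv^{-\alpha-\kappa_1}\big], \tag{16}$$
where $\epsilon(v)$ is bounded and tends to zero as $v\to\infty$.

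For $v\ge v_0$, this follows from (14), from (15) with $s=\log(1/t)$, and from Potter's bounds. For $v<v_0$, it follows from $\pi(nt,uz)\le C\bar F(vz)\le C(vz)^{-\alpha/2}$. If $m=0$, then $v=u$ and the last term in (16) is absent.

Let $\mu_n$ be either Lebesgue measure on $(0,1]$ or the empirical measure of $r_1/n,\dots,r_n/n$. By Lemma A.2, almost surely $\mu_n$ converges weakly to Lebesgue measure and $\mu_n(0,t]\le Ct$, with a random $C$. Suppose $f$ is bounded and regularly varying with index $-d$, where $0\le d<\kappa$. Potter's bounds then give
$$\int f(ut^\beta)\,\mu_n(dt)\sim\frac{f(u)}{1-d\beta}. \tag{17}$$

Integrate (16) against $n\mu_n(dt)$. Since $(\alpha+\kappa_1)\beta<1$, the last term contributes
$$O(nu^{-\alpha-\kappa_1})=k\,u^{-\kappa_1+o(1)}=o(\sqrt k),$$
by (4). The terms involving $A_1$ are treated in two cases.

- If $\alpha(1-\rho)<\kappa$, apply (17) to $\bar FA_1$. Put $\lambda_1=\alpha^2\lambda/(1-\alpha\beta(1-\rho))$.
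- If $\alpha(1-\rho)\ge\kappa$, then $\bar F(v)|A_1(v)|\le Cv^{-\alpha-\kappa_1}$, so these terms are negligible. Also $-\alpha\rho>\kappa_0$, so (4) forces $\lambda=0$. Put $\lambda_1=0$.

In both cases, almost surely and uniformly in $z\ge z_0$,
$$\hat N(uz)=kz^{-\alpha}\big[\Theta_n+k^{-1/2}\lambda_1h(z)\big]+o(\sqrt k)\,z^{-\alpha/2}, \tag{18}$$
where
$$\Theta_n=\frac nk\int\bar F(ut^\beta)\,\mu_n(dt)\to\Theta=\frac1{1-\alpha\beta}.$$
With Lebesgue measure, the same expansion holds for $n\Psi(uz)$. This verifies (12). Also $u(k/n)^\beta\to\infty$, because $\gamma>\beta$. So Lemma A.3 applies.

**Step 3: the limit.** The count $N^0(uz)$ is a sum of independent indicators, with mean $n\Psi(uz)+O(1)\sim k\Theta z^{-\alpha}$.

For fixed $t>0$, Step 1 gives $\pi(kt,uz)\le C\bar F(uz(kt/n)^\beta)\to0$. Markov's inequality gives $\pi(kt,uz)\le\min(1,C/t)$. By dominated convergence,
$$\sum_i\pi(i,uz)\pi(i,uz')\le k\int_0^\infty\pi(kt,uz)\pi(kt,uz')\,dt=o(k).$$
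Lindeberg's theorem and Lemma A.3 now show that $\mathcal M_n(z)\Rightarrow B^0(\Theta z^{-\alpha})$ locally uniformly, for a standard Brownian motion $B^0$.

We have no rate for $\Theta_n-\Theta$, and none is needed, because the HEWE is scale invariant. Take the random level $\hat u=u\Theta_n^\gamma$ in Lemma A.1, and substitute $z=(\Theta_n/x)^\gamma$ in (18). By the equicontinuity of $\mathcal M_n$,
$$B_n(x)\Rightarrow B^0(x)+\frac{\lambda_1}{\Theta}\,x\,\frac{(\Theta/x)^\rho-1}{\alpha\rho}=B^0(x)+\alpha\lambda^*x\,\frac{x^{-\rho}-1}\rho+c'x$$
for a constant $c'$. Condition (8) follows from (18) and part 3 of Lemma A.3.

The functional (9) annihilates $c'x$ and maps the middle term to $\lambda^*b_{\delta,\rho}(\theta)$. Since $\mathcal TB^0$ is a standard Brownian motion, part (a) is proved. ∎

### A.5 Proof of parts (b) and (c)

Now $\gamma=\beta$ and $\hat u=u=(nE\Lambda^\kappa/k)^\beta$. Write $y_x=ux^{-\beta}$. Below, $E'$ denotes integration over an independent copy $(R',V')$ only.

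**Step 1: a single node.** Let $\varpi(y)=\Gamma(y+\kappa)/\Gamma(y)=y^\kappa(1+O(1/y))$, so that $E\Lambda^\kappa=E\varpi(\xi)$. If $\xi_1\le y$, the level $y$ is exceeded after $j=\lfloor y-\xi_1\rfloor+1$ jumps. Hence
$$E\big[e^{-\tau_1(y)}\mid\xi_1\big]=\prod_{l<j}\frac{\xi_1+l}{\xi_1+l+\kappa}=\frac{\varpi(\xi_1)}{\varpi(\xi_1+j)} .$$
Since $\xi_1+j\in(y,y+1]$, we obtain $y^\kappa\Psi(y)=E\Lambda^\kappa+O(e(y))$. By (2), uniformly for $x$ in bounded sets,
$$n\Psi(y_x)=kx+o(c_k)\,x . \tag{19}$$
So Lemma A.3 applies with $\alpha=\kappa$.

It is classical that $e^{-\beta s}Y_i(s)\to\Lambda_i$ almost surely, where $\Lambda_i$ is Gamma$(\xi_i,1)$ given the inputs (see [2, 15]). Evaluating at $s=\tau_i(y)$ gives $y^\kappa e^{-\tau_i(y)}\to\Lambda_i^\kappa$. Put $V_i=\Lambda_i^\kappa/E\Lambda^\kappa$. By (19) and Scheffé's lemma,
$$R_i(y_{x_n})/k\to xV_i\quad\text{a.s. and in }L^1,\text{ whenever }x_n\to x>0 . \tag{20}$$

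**Step 2: the compensator.** Put $I_n(t)=I(kt)/c_k$ and $J_n(t)=J(kt)/c_k$, and let
$$D_n(t)=\frac{kt\,\eta(kt)}{c_k}=-I_n(t)+t\int_t^\infty\frac{I_n(v)-J_n(v)}{v^2}\,dv . \tag{21}$$

We have $\bar E_j-1=\zeta_j+e_j$, where $e_j=m^{-1}\sum_{l<M_j}(E_{j,l}-1)$ has mean zero and variance $1/m$. The right-continuous versions of $(I_n,J_n)$ therefore converge weakly in the Skorokhod space. The limit is a planar Brownian motion in case (b), and $(L_1,L_2)$ in case (c).

For normalized sums in the domain of attraction of a $p$-stable law, the moments of every order below $p$ are bounded [1]. With Doob's inequality, this gives
$$E\sup_{v\le s}\big(|I(v)|+|J(v)|\big)\le Cc_{\lceil s\rceil}.$$
Note that $1-\sigma<1/p<1-\sigma/2$, and that $I$ and $J$ vanish on $[0,1]$. Summing over dyadic ranges of $t$ and using Potter's bounds, we get
$$|I_n(t)|+|J_n(t)|+|D_n(t)|\le K_n\big(t^{1-\sigma}+t^{1-\sigma/2}\big)\quad(t>0). \tag{22}$$
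Here and below, $K_n\ge1$ denotes a tight sequence.

In particular, $k\eta(n)/c_k=(k/n)D_n(n/k)\to0$ in probability. Let $w(t)=t^{1-\sigma}+t$. Since $k^{1-\sigma}=o(c_k)$, (11) gives
$$\max_{i\le n}\frac{|c_k^{-1}(i-r_i)-D_n(i/k)|}{w(i/k)}=o_P(1). \tag{23}$$

For $0\le t\le n/k$ define $\tilde D_n(t)=c_k^{-1}(\#\{i\le n:r_i\le kt\}-kt)$. Then we have the exact identity
$$c_k^{-1}\big(\hat N(y)-n\Psi(y)\big)=E'\tilde D_n(R'(y)/k). \tag{24}$$

Suppose that $\mathbf 1\{r_i\le r\}\ne\mathbf 1\{i\le r\}$. Then $r$ lies between $i$ and $r_i$. Lemma A.2 gives $i\le K_nr$, and then (22) and (23) give $|i-r|\le K_nc_kw(r/k)$, after enlarging $K_n$. The number of such indices $i$ is at most $\min(K_nr,1)+2K_nc_kw(r/k)$. Since $\min(r,1)\le r^{1-\sigma}\le Cc_kw(r/k)$, it follows that
$$|\tilde D_n(t)|\le K_nw(t). \tag{25}$$
By Jensen's inequality, (24) at $y=y_x$ is at most $CK_nw(x)$ in absolute value, for $x\le1$. Together with (19) and part 3 of Lemma A.3, this proves (8).

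We next identify the limit of (24). By Skorokhod's representation, every subsequence has a further subsequence along which we may assume the following almost surely: $(I_n,J_n)$ converges, $K_n$ is bounded, and (23) tends to zero. Let $D$ be given by (21), with the limits in place of $I_n$ and $J_n$.

Let $t>0$ be a continuity point of $D$, and let $t_n\to t$. Then $D_n(t_n)\to D(t)$ by (22). So, by (23), $c_k^{-1}(i-r_i)\to D(t)$ whenever $i/k\to t$. Apply this to $i=\lfloor kt_n+c_k(D(t)\pm\varepsilon)\rfloor$. Because $r_i$ is nondecreasing in $i$, we obtain $\tilde D_n(t_n)\to D(t)$.

The variable $V'$ has a continuous law, and $D$ has at most countably many discontinuities. Hence (20), (22) and (25) show that, whenever $x_n\to x>0$,
$$E'\tilde D_n\big(R'(y_{x_n})/k\big)\to E'D(xV'),\qquad E'D_n(x_nV')\to E'D(xV').$$
Both convergences are thus locally uniform in $x$, with a continuous limit.

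Returning to the original variables, we conclude that $E'D_n(xV')$ is asymptotically equicontinuous and that, locally uniformly,
$$B_n(x)=\mathcal M_n(x^{-\beta})+E'D_n(xV')+o_P(1). \tag{26}$$

**Step 3: case (c).** Since $\operatorname{Var}N^0(y_x)=O(k)=o(c_k^2)$, Lemma A.3 shows that $\mathcal M_n\to0$ locally uniformly in probability. Hence $B(x)=E'D(xV')$, where
$$D(t)=-L_1(t)+t\int_t^\infty\frac{L_1(v)-L_2(v)}{v^2}\,dv .$$
By Fubini's theorem, justified by (22),
$$\mathcal TD(x)=L_1(x)-\int_0^x\frac{L_2(t)}t\,dt .$$
Since $\mathcal T$ commutes with dilations, $\mathcal TB$ is the process (6), and Lemma A.1 gives (3).

Integration by parts yields
$$W(x)=\int_0^\infty\phi(t/x)\,dL_1(t)-\int_0^\infty\ell(t/x)\,dL_2(t),$$
so $W$ is $p$-stable. The pairs $(a_1,a_2)$ for which $a_1L_1(1)+a_2L_2(1)$ is degenerate lie on a single line through the origin. As $t\downarrow0$, we have $\phi(t)\to1$ and $\ell(t)\to\infty$. So $(\phi(t),-\ell(t))$ is off that line for all small $t$, and $W(1)$ is nondegenerate. This proves (c).

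**Step 4: case (b).** By (26), only the finite-dimensional limits of $B_n$ remain to be found. Put $\phi_1(t)=E[V;V\le t]/t$, so that
$$(\phi+\phi_1)(t)=E\min(1,V/t)\le\min(1,1/t).$$
Averaging the series in (10), which converges in $L^2$, gives
$$E'D_n(xV')=k^{-1/2}\sum_j\Big[(\zeta_j+e_j)\phi_1\Big(\frac j{kx}\Big)-\chi_j(\phi+\phi_1)\Big(\frac j{kx}\Big)\Big].$$

The variance of $N^0(y_x)-\sum_{j\ge1}\mathbf 1\{kxV_j>j\}$ is at most $E|R_1(y_x)-kxV_1|+1$, which is $o(k)$ by (20). Part 2 of Lemma A.3 and (26) therefore give
$$B_n(x)-\mathcal E_n(x)=k^{-1/2}\sum_j\omega_j^\circ\Big(\frac j{kx}\Big)+o_P(1), \tag{27}$$
where
$$\mathcal E_n(x)=k^{-1/2}\sum_je_j\phi_1\Big(\frac j{kx}\Big),\qquad \omega_j^\circ(t)=\mathbf 1\{V_j>t\}-\phi(t)+\zeta_j\phi_1(t)-\chi_j(\phi+\phi_1)(t).$$

The $\omega_j^\circ$ are iid and centered. Each is the sum of a bounded term of variance at most $\phi(t)$ and a term bounded by $\min(1,1/t)(|\zeta_j|+|\chi_j|)$. Their covariances are continuous in $t$ and are dominated by a decreasing integrable function. By Lindeberg's theorem, the right side of (27) has Gaussian finite-dimensional limits, with covariance
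$$\int_0^\infty E\,\omega_1^\circ(t/x)\,\omega_1^\circ(t/y)\,dt .$$

Now $B_n$ is $\mathcal G$-measurable. Given $\mathcal G$, the process $\mathcal E_n$ is a weighted sum of iid centered exponentials, with weights $O(k^{-1/2})$. Its conditional covariance is
$$\frac1{m^2k}\sum_jM_j\,\phi_1\Big(\frac j{kx}\Big)\phi_1\Big(\frac j{ky}\Big)\ \to\ \frac1m\int_0^\infty\phi_1(t/x)\phi_1(t/y)\,dt\quad\text{in probability}.$$
So the conditional characteristic function of any finite linear combination of values of $\mathcal E_n$ converges in probability to a positive constant, namely the corresponding Gaussian characteristic function.

Condition on $\mathcal G$ in the characteristic function of (27), and divide by this constant. It follows that $B_n\Rightarrow B$, a centered Gaussian process with covariance
$$\int_0^\infty\Big\{E\,\omega_1^\circ(t/x)\,\omega_1^\circ(t/y)-\frac1m\phi_1(t/x)\phi_1(t/y)\Big\}dt .$$

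The kernels have $L^2$ norm $O(\sqrt x)$, so $\mathcal T$ may be applied under the integral. By the identities at the start of the Appendix, it sends $\omega_1^\circ(t/x)$ to $\omega(t/x)-E\omega(t/x)$, and $\phi_1(t/x)$ to $\phi(t/x)$. Thus $\mathcal TB$ has covariance (5), and Lemma A.1 completes the proof. ∎
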